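# Averaged Least-Mean-Squares: Optimal Data-Independent Sampling Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

On a dataset of $m$ points, averaged constant-step-size stochastic gradient descent for least squares has a variance term of order $1/n$ and a bias term of order $1/n^2$, whatever density the points are drawn from. We determine how far this can be improved when the algorithm is unchanged but the points are visited in an arbitrary order, fixed without looking at the data. (a) For any $\omega_n\to\infty$, a single order gives an error $O(\omega_n(\log n/n)^2)$ for all datasets, dimensions and step-sizes below $2/\max_i\|x_i\|^2$. (b) This is optimal: neither the logarithm nor the factor $\omega_n$ can be removed. (c) Stationary schemes cannot improve on $1/n$ in the worst case, and no order changes the worst-case exponent before $n$ is exponential in $m$.

## 1 Introduction

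Défossez and Bach (2014) split the error of averaged least-mean-squares (LMS) into a variance term of order $1/n$ and a bias term of order $1/n^2$. They then optimized the sampling density for each term, and found that the variance, which eventually dominates, gains only a constant factor.

Their samples are independent. On a finite dataset this is a choice, and an order that spreads its visits more evenly should have less variance. But independence is also what makes constant-step-size LMS converge to the right point: cyclic and reshuffled orders converge in general to a wrong one. We ask whether an order can remove the variance while keeping the limit correct on every dataset.

We prove the following results.

- In Section 3.1, we construct one order that attains the rate $(\log n/n)^2$, up to an arbitrarily slowly growing factor, on all problems at once.
- In Section 3.2, we prove a matching lower bound, which holds in dimension one.
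- In Section 4, we show that such an order cannot be stationary. On a class of well-conditioned problems, the best exponent moves from $1$ to $2$ when $\log n$ is of order $m$.

### 1.1 Problem setup

Let $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i\in[m]=\{1,\dots,m\}$, with $m\ge2$. Given positive weights $q_i$ summing to one, let
$$f(w)=\sum_i q_i(x_i^Tw-y_i)^2,\qquad H=\sum_i q_ix_ix_i^T .$$
We assume that $H$ is invertible, and write $w^*$ for the minimizer and $f^*=f(w^*)$.

**LMS along an order.** An *order* is a sequence $(i_k)_{k\ge1}$ in $[m]$. It defines
$$w_k=w_{k-1}-\gamma x_{i_k}(x_{i_k}^Tw_{k-1}-y_{i_k}),\qquad \bar w_n=\frac1n\sum_{k=1}^nw_k,\qquad f_n=f(\bar w_n).$$
A *problem* consists of a dataset, a step-size $\gamma$ and a starting point $w_0$. It is *admissible* if $0<\gamma\|x_i\|^2<2$ for all $i$. An order may depend on $m$ and $q$, but not on the data.

The weights let us include importance sampling. Rescaling the points of a uniformly weighted dataset by $(mq_i)^{-1/2}$ and giving them weights $q_i$ leaves $f$ unchanged. For the density $q_i\propto\|x_i\|^2$ of Défossez and Bach, admissibility becomes $\gamma<2/\mathrm{Tr}(H)$, which is their whole range of step-sizes.

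**A class of simple problems.** For $\gamma\in(0,1]$, let $\mathcal D_m(\gamma)$ be the set of problems with $d=1$, uniform weights, step-size $\gamma$, $w_0=0$, and
$$x_i^2\in[1/2,3/2],\qquad |x_iy_i|\le1 .$$
On this class $|1-\gamma x_i^2|\le1-\gamma/2$. The interval $[-2,2]$ contains $w^*$ and is preserved by every step.

The class contains the *mean estimation problem* $x_i=1$, $y_i=s_i$, where $\lfloor m/2\rfloor$ of the $s_i$ equal $1$, as many equal $-1$, and any remaining one is $0$. Let $\sigma^2=\frac1m\sum_is_i^2\in[2/3,1]$ and $R_n=\sum_{k\le n}s_{i_k}$. Summing the recursion gives, for this problem,
$$f_n-f^*=\frac1{n^2}\Big(R_n-\frac{1-\gamma}{\gamma}\,w_n\Big)^2,\qquad |w_n|\le1. \tag{1}$$

### 1.2 Related work

**Constant step-sizes.** Jain et al. (2018) make the bias term decay geometrically by tail-averaging, but the variance remains of order $1/n$. Dependent sampling is known to shift the limit, for cyclic orders (Censor et al., 1983) and for Markov chains (Huo et al., 2023). Emmanouilidis et al. (2026) combine reshuffling with extrapolation to reduce the shift to a higher power of $\gamma$. We know of no earlier data-independent order with error $o(1/n)$ on general noisy problems at a fixed step-size.

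**Vanishing step-sizes.** Rates close to $1/n^2$ are known when the step-size tends to zero with $n$. They hold for reshuffling (Gürbüzbalaban et al., 2021), quasi-Monte Carlo selection (Lu et al., 2022a), and orders obtained by balancing observed gradients (Lu et al., 2022b). In that regime the iterate barely moves during a pass, which is not the case here. Methods that modify the update converge linearly (Schmidt et al., 2017). Our question concerns what sampling alone can do.

**Discrepancy.** Markov chain quasi-Monte Carlo drives a chain by a deterministic sequence (Chen et al., 2011). The fast rates we know of require smoothness in a continuous driving variable (Chen, 2011) or a sequence adapted to the chain (Dick et al., 2016). The normal numbers of Levin (1999) control the count of each pattern of length $\ell$ up to $O(\log^2n)$. This does not directly suffice for LMS, because the number $m^\ell$ of patterns generally grows faster than their influence decays.

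## 2 Combinatorial prerequisites

The centered iterates $\eta_k=w_k-w^*$ satisfy $\eta_k=B_{i_k}\eta_{k-1}+\xi_{i_k}$, where
$$B_i=I-\gamma x_ix_i^T,\qquad \xi_i=\gamma(y_i-x_i^Tw^*)x_i,\qquad \sum_iq_i\xi_i=0 .$$
For admissible problems, $\|B_i\|\le1$.

A *word* is a finite sequence of letters in $[m]$. Running LMS along a word $u$ gives an affine map $\eta\mapsto B_u\eta+z_u$, and $z_{uv}=B_vz_u+z_v$. Let $V_u$ be the span of the $x_i$ whose index occurs in $u$, and $P_u$ the orthogonal projection onto it. Every step along $u$ moves the iterate by a vector of $V_u$.

**Lemma 1.** *For every admissible problem there is $\kappa\ge2$ such that, for all words $u$,*
$$\|B_uP_u\|\le1-1/\kappa,\qquad\|z_u\|\le\kappa. \tag{2}$$

Statements of this kind are classical (Amemiya and Ando, 1965; Aharoni et al., 1984). This lemma and all later results are proved in the Appendix.

For fixed $m$ and $q$, let $\Theta_\kappa$ be the set of admissible problems satisfying (2). For instance, $\mathcal D_m(\gamma)\subset\Theta_{4/\gamma}$. Since $d\le m$, padding with zeros turns each $z_u$ into a bounded *function* from $\Theta_\kappa$ to $\mathbb R^m$. We give these functions the supremum norm, and let $\mathcal K$ be the convex hull of all the $\pm z_u$.

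**Lemma 2.** *There is an integer $A=A(m,\kappa)$ such that, for every $t\ge1$, the set $\mathcal K$ is covered by at most $2^{(At)^A}$ sets of diameter at most $2^{-t}$.*

The reason is that the $m^\ell$ words of length $\ell$ define polynomials in a fixed number of variables. They therefore span a space whose dimension is only polynomial in $\ell$.

**Lemma 3.** *Let $\mathcal K$ be a symmetric convex subset of a normed space with the covering property of Lemma 2. There is $\beta<\infty$ with the following property. For any $J$, any probability $\mu$ on a finite set $\mathcal U$, and any $v_{j,u}\in\mathcal K$ ($j\le J$, $u\in\mathcal U$), one can choose $u_1,\dots,u_J\in\mathcal U$ with*
$$\max_{k\le J}\Big\|\sum_{j\le k}\big(v_{j,u_j}-\mathbb E_{U\sim\mu}\,v_{j,U}\big)\Big\|\le\beta .$$

The proof adapts the hierarchical pigeonhole argument of Beck (1981, 2017) and the bit-by-bit rounding of Lovász et al. (1986). Banaszczyk (1990) proves a related rearrangement theorem in nuclear spaces.

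## 3 Main results

### 3.1 Removing the variance term

**Theorem 1 (A universal order).** *Fix $m$ and $q$.*

*(a) For every $\kappa\ge2$ there are an order and a constant $C$ such that, for every problem in $\Theta_\kappa$ and all $n\ge2$,*
$$\|\bar w_n-w^*\|\le C\,(1+\|w_0-w^*\|)\,\frac{\log n}{n}.$$

*(b) For every sequence $\omega_n\to\infty$ there is an order such that, for every admissible problem,*
$$f_n-f^*=O\Big(\omega_n\frac{\log^2n}{n^2}\Big).$$

The order in (b) does not depend on the dimension, the inputs, the labels, the step-size or the starting point. Only the implied constant does.

The construction cuts time into blocks of length $O(\log n)$, long enough for LMS to forget its past. The contribution of a block then depends essentially on itself and on its predecessor. This dependence prevents a direct use of Lemma 3, so we use it twice. We first choose the even blocks as if the odd ones were random, and then choose the odd blocks between their fixed neighbors.

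### 3.2 Lower bound

**Theorem 2 (The logarithm is necessary).** *Let $\gamma\le1/2$, and suppose that an order gives $f_n-f^*=O(1/n)$ on every problem of $\mathcal D_m(\gamma)$. Then on the mean estimation problem, run with any step-size in $(0,1]$,*
$$\limsup_{n\to\infty}\frac{n^2}{\log^2n}\,(f_n-f^*)\ge\frac{c}{\gamma\log^2(1/\gamma)},$$
*where $c>0$ is a universal constant.*

Mean estimation alone is solved at rate $1/n^2$ by a cyclic order. The logarithm is forced by the other problems: to be accurate on them, the order must contain long unbalanced stretches, as an independent sequence does.

### 3.3 Comparing the two bounds

For fixed $\gamma\le1/2$, Theorems 1(a) and 2 show that the best rate on $\mathcal D_m(\gamma)$ is exactly $(\log n/n)^2$.

If one order gave $O((\log n/n)^2)$ on all admissible problems, Theorem 2 would apply for every $\gamma\le1/2$. Letting $\gamma\to0$ would make the limit superior infinite, a contradiction. Hence, for uniform weights and a positive nondecreasing sequence $\omega_n$, **the rate $\omega_n(\log n/n)^2$ is attainable on all admissible problems if and only if $\omega_n\to\infty$.**

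## 4 When independent sampling is optimal

### 4.1 Stationary sampling

Most sampling schemes in use are stationary, or become so after a random time shift. Examples are cyclic orders, random reshuffling, and Markov chains at equilibrium.

**Theorem 3 (Stationary orders).** *Let $(i_k)$ be a stationary random order such that $\mathbb Ef_n\to f^*$ on every problem of $\mathcal D_m(\gamma)$, for one $\gamma\le1$. Then, for every $n$, the numbers of visits to the $m$ points during $n$ steps have the same multinomial law as under independent uniform sampling. In particular, $\mathbb Ef_n-f^*\sim\sigma^2/n$ on the mean estimation problem.*

A stationary scheme that balances its visits better than independent sampling, at any time scale, is therefore inconsistent on some dataset.

### 4.2 Number of passes

We now let the order be random and depend on $n$ and $\gamma$. Define
$$\mathcal R(m,n)=\inf_{\text{random orders}}\ \sup_{\mathcal D_m(\gamma)}\ \big(\mathbb Ef_n-f^*\big).$$

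**Theorem 4 (Finite horizon).** *Let $\gamma\le1$.*

*(a) If $\ell\ge1$ is an integer and $4\ell\le n\le\frac{\gamma^2}{64}\big(\frac{\gamma^2m}{4\ell}\big)^\ell$, then*
$$\mathcal R(m,n)\ge\frac2n\Big(\frac\gamma4\Big)^{2\ell+2}.$$

*(b) For $n\ge2$, $L=\lceil2\gamma^{-1}\log n\rceil$ and a universal constant $C$,*
$$\mathcal R(m,n)\le\frac{C}{n^2}\,L^2m^2\binom{2L+m}{m}^2 .$$

Fix $\gamma$ and an integer $k$. If $4(k+1)\le n\le m^k$ and $m$ is large, then (a) applies with $\ell=k+1$. With polynomially many passes, no order improves on $1/n$ by more than a constant factor.

For longer horizons, take $\ell=\lceil\delta\log n\rceil$ in (a), with $\delta$ arbitrarily small. In (b), use $\log\binom{2L+m}m\le m\log(e+2eL/m)$. As $n\to\infty$, this gives
$$\mathcal R(m,n)\ge n^{-1-o(1)}\ \text{ if }\ \frac{\log n}m\to0,\qquad \mathcal R(m,n)\le n^{-2+o(1)}\ \text{ if }\ \frac{\log n}m\to\infty .$$
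In particular, the constant in Theorem 1(a), with $\kappa=4/\gamma$, must grow at least exponentially in $m$.

## 5 Conclusion

The $1/n$ variance term of averaged LMS can be removed by the sampling order alone, and the best resulting rate is $(\log n/n)^2$. In the worst case, changing the exponent takes exponentially many passes. At realistic horizons, the finding of Défossez and Bach that sampling does little for the variance thus extends to all data-independent orders.

Our construction is an existence proof and is not computationally efficient. Theorem 2 concerns individual orders, and we do not know whether a random order can save part of the factor $\log^2n$ in expectation. The dependence of the transition in Theorem 4 on the dimension is also open.

## Appendix

A word with exactly $k\ge1$ distinct letters can be cut from the left into *epochs*, which are minimal segments containing all $k$ letters, followed by a remainder with fewer distinct letters. Each epoch is a word with $k-1$ distinct letters followed by one more letter.

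### Proof of Lemma 1

We show by induction that there is $c_k>0$ such that, for all $v$ and all words $u$ with at most $k$ distinct letters,
$$\Lambda:=\|v\|^2-\|B_uv\|^2\ge c_k\|P_uv\|^2 .$$
This is trivial for $k=0$. If $u$ has exactly $k$ distinct letters and first epoch $u'i$, then, since no $B_j$ increases the norm,
$$\Lambda\ge c_{k-1}\|P_{u'}v\|^2+\gamma(2-\gamma\|x_i\|^2)(x_i^TB_{u'}v)^2 .$$
Also $\|B_{u'}v-v\|=\|(B_{u'}-I)P_{u'}v\|\le2\|P_{u'}v\|$. Hence $\|P_{u'}v\|^2+(x_i^Tv)^2\le C\Lambda$, with $C$ independent of $u$ and $v$. The left side is a nonnegative quadratic form with kernel $V_u^\perp$, and only finitely many such forms occur. This completes the induction. It follows that $\|B_uP_u\|\le\rho$ for all $u$ and some $\rho<1$.

Let $M_k$ be the supremum of $\|z_u\|$ over words with at most $k$ distinct letters, so that $M_0=0$. Started from zero, the iterate stays in $V_u$. Each epoch contracts $V_u$ by $\rho$ and adds a vector of norm at most $M_{k-1}+\max_i\|\xi_i\|$. Therefore
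$$M_k\le\frac{M_{k-1}+\max_i\|\xi_i\|}{1-\rho}+M_{k-1}<\infty. \qquad\blacksquare$$

### Proof of Lemma 2

Let $\rho=1-1/\kappa$. Define a pseudo-distance between words by $\delta(u,v)=\sup_s\|z_{su}-z_{sv}\|$, where $s$ ranges over all words and the norm is the supremum over $\Theta_\kappa$. Since $\|B_i\|\le1$,
$$\delta(uu',vv')\le\delta(u,v)+\delta(u',v').$$

Fix an integer $r\ge1$ and put $\ell_k=(r+1)^k-1$. We claim that every word $u$ with at most $k$ distinct letters is within distance $2\kappa\rho^r\ell_k$ of a word of length at most $\ell_k$.

This is trivial for $k=0$. For a word with exactly $k\ge1$ distinct letters, write $u=u^-u^+$, where $u^+$ consists of the last $r$ epochs and the remainder. If there are at most $r$ epochs, $u^-$ is empty. We have
$$z_{su}-z_{su^+}=B_{u^+}(z_{su^-}-z_s),$$
and $z_{su^-}-z_s$ lies in $V_u$ and has norm at most $2\kappa$. Thus $\delta(u,u^+)\le2\kappa\rho^r$.

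Now $u^+$ is made of at most $r$ single letters and at most $r+1$ words with fewer than $k$ distinct letters. Shorten the latter by induction. The resulting length is at most $r+(r+1)\ell_{k-1}=\ell_k$. The total error is at most $2\kappa\rho^r(1+(r+1)\ell_{k-1})\le2\kappa\rho^r\ell_k$. This proves the claim.

Let $\mathcal P_r$ be the span of the functions $z_v$ with $v$ of length at most $\ell_m$. They are polynomials of degree at most $2\ell_m$ in the $2m^2$ coordinates of the vectors $\sqrt\gamma x_i$ and $\xi_i$. Hence
$$\dim\mathcal P_r\le m(2\ell_m+1)^{2m^2},$$
which is polynomial in $r$.

Given $t\ge1$, choose $r=O(t)$ with $2\kappa\rho^r\ell_m\le2^{-t-2}$. By the claim and convexity, every element of $\mathcal K$ is within $2^{-t-2}$ of the ball of radius $\kappa$ in $\mathcal P_r$. By the volume bound, this ball has a $2^{-t-2}$-net of size at most $(1+2^{t+3}\kappa)^{\dim\mathcal P_r}$. The balls of radius $2^{-t-1}$ around the net cover $\mathcal K$, and the logarithm of their number is bounded by a polynomial in $t$. $\blacksquare$

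### Proof of Lemma 3

**Choosing signs.** We first find $\beta'<\infty$ such that every finite sequence in $\mathcal K$ can be given signs that keep all its partial sums of norm at most $\beta'$.

For an integer $r_0\ge1$ and all $r\ge0$, set
$$b_r=(r+r_0)^{2A},\qquad M_0=1,\qquad M_{r+1}=b_rM_r,\qquad t_r=r+1+\log_2M_{r+1}.$$
Since $t_r\le(r+1)(1+2A\log_2(r+r_0))$, a large $r_0$ ensures $(At_r)^A<b_r$ for all $r$. Let $\mathcal K_0=\mathcal K$, and let $\varrho_0<\infty$ bound its norms. For $r\ge1$, let $\varrho_r=2^{-r}$ and $\mathcal K_r=\{v\in M_r\mathcal K:\|v\|\le\varrho_r\}$.

Take any $b_r$ vectors in $\mathcal K_r$. Their $2^{b_r}$ subset sums lie in $M_{r+1}\mathcal K$, which is covered by fewer than $2^{b_r}$ sets of diameter at most $2^{-r-1}$. Two distinct subsets therefore have sums in the same set. Subtracting them gives a nonempty group of the vectors with a signed sum in $\mathcal K_{r+1}$.

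Now read a sequence in $\mathcal K_r$ into a buffer. Whenever the buffer holds $b_r$ vectors, remove such a group and output its signed sum. Any signs for the output sequence induce signs for the input sequence, the final leftovers receiving the sign $+$. Each signed partial sum of the input equals a signed partial sum of the output, plus fewer than $b_r$ signed vectors from the buffer.

Let $\beta_r(N)$ be the best bound valid for all sequences of length at most $N$ in $\mathcal K_r$. We have shown that $\beta_r(N)\le b_r\varrho_r+\beta_{r+1}(N)$. Since $\beta_r(N)\le N\varrho_r\to0$ as $r\to\infty$, we obtain
$$\beta_0(N)\le\beta':=\sum_{r\ge0}b_r\varrho_r<\infty .$$

**Rounding.** Give each $j$ its own copy $\mu_j$ of $\mu$, and consider the partial sums of $\sum_u\mu_j(u)v_{j,u}$ over $j$. Perturb the $\mu_j$ into probabilities with dyadic weights, changing these partial sums by at most $1$.

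Suppose that all weights are multiples of $2^{-h}$, with $h\ge1$. For each $j$, an even number of them are odd multiples. Group these into pairs $(u,u')$. List the vectors $(v_{j,u}-v_{j,u'})/2\in\mathcal K$ by increasing $j$, and sign them as above. Within each pair, transfer mass $2^{-h}$ in the direction given by the sign.

The $\mu_j$ remain probabilities, their weights become multiples of $2^{-h+1}$, and the partial sums change by at most $2^{-h+1}\beta'$. Repeating down to $h=1$ leaves point masses, with total error at most $\beta=2\beta'+1$. $\blacksquare$

### Proof of Theorem 1

We first show that for each $\kappa$ there is $C_\kappa$ with the following property. For every $N\ge2$, some word of length $N$ satisfies, on all of $\Theta_\kappa$ and for every starting point,
$$\max_{n\le N}\Big\|\sum_{k=1}^n\eta_k\Big\|\le C_\kappa(1+\|\eta_0\|)\log N. \tag{3}$$
In the proof of (3), implied constants depend only on $m$, $q$ and $\kappa$.

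**Blocks.** Let $r=\lceil\kappa\log N\rceil$, $p=m!\prod_iq_i$, $K=\lceil2/p^2\rceil$ and $L=mKr=O(\log N)$. A *block* is a word of length $L$, viewed as $Kr$ segments of length $m$. It is *good* if at least $r$ of these segments contain every letter. Since $H$ is invertible, (2) gives $\|B_U\|\le1/N$ for a good block $U$.

If the letters are independent with law $q$, each segment contains every letter with probability $p$. By Hoeffding's inequality, the block fails to be good with probability at most $e^{-Krp^2/2}\le1/N$. Let $\mu$ be the law of this block conditioned on being good, and $\mathcal U$ its support.

For blocks $V$ and $U$, with $U_{1:k}$ the first $k$ letters of $U$, define
$$\Psi(V,U)=\sum_{k=1}^Lz_{V\,U_{1:k}}\in L\mathcal K .$$
Let $\Psi_1(V)=\mathbb E_{U\sim\mu}\Psi(V,U)$ and $\Psi_2(U)=\mathbb E_{V\sim\mu}\Psi(V,U)$, and let $\bar\Psi$ be their common mean under $\mu$.

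For independent letters with law $q$, the mean of $\Psi$ is zero, because $\sum_iq_i\xi_i=0$. Conditioning both blocks changes their joint law by at most $2/N$ in total variation. Hence $\|\bar\Psi\|\le4\kappa L/N$.

**Even blocks.** Apply Lemma 3 to $(\Psi_1+\Psi_2)/(2L)$, which takes values in $\mathcal K$. It gives good blocks $U_0,U_2,\dots,U_{2N}$ such that, for all $J\le N$,
$$\sum_{j=0}^J(\Psi_1+\Psi_2)(U_{2j})=2(J+1)\bar\Psi+O(L)=O(L).$$

**Odd blocks.** With the even blocks fixed, let
$$h_j(U)=\Psi(U_{2j-2},U)+\Psi(U,U_{2j})\in2L\mathcal K .$$
Its mean under $\mu$ is $\Psi_1(U_{2j-2})+\Psi_2(U_{2j})$. A second application of Lemma 3 gives good blocks $U_1,U_3,\dots,U_{2N-1}$ such that, for all $J\le N$,
$$\sum_{l=1}^{2J}\Psi(U_{l-1},U_l)=\sum_{j=1}^Jh_j(U_{2j-1})=\sum_{j=1}^J\big(\Psi_1(U_{2j-2})+\Psi_2(U_{2j})\big)+O(L)=O(L). \tag{4}$$
The last step uses the bound for the even blocks, whose sum has only the two extra terms $\Psi_2(U_0)$ and $\Psi_1(U_{2J})$.

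**The iterates.** Use the first $N$ letters of $U_0U_1\cdots U_{2N}$. All $\eta_k$ have norm at most $\kappa+\|\eta_0\|$. For $l\ge1$, the block $U_{l-1}$ is good, so the iterate at position $k$ of $U_l$ is within $(\kappa+\|\eta_0\|)/N$ of $z_{U_{l-1}(U_l)_{1:k}}$.

Thus $\sum_{k\le n}\eta_k$ is a sum of the form (4), plus at most $N$ such errors, plus at most $3L$ iterates from $U_0$ and from the last incomplete pair of blocks. This proves (3).

**Infinite horizon.** Let $N_j=2^{2^j}$ for $j\ge0$. Concatenate the words given by (3) for the parameters $(\kappa_j,N_j)$. If time $n$ falls in word $j\ge1$, then $n\ge N_{j-1}$, so
$$\sum_{i\le j}\log N_i\le4\log n .$$

For (a), take $\kappa_j=\kappa$. Each word starts from a state of norm at most $\kappa+\|\eta_0\|$, and summing (3) over the words gives the result.

For (b), let $\kappa_j$ increase to infinity so slowly that $\max_{i\le j}C_{\kappa_i}^2\le\inf_{n\ge N_{j-1}}\omega_n$ for all large $j$. By Lemma 1, a given admissible problem has bounded iterates and lies in $\Theta_{\kappa_j}$ for all large $j$. The earlier words contribute a constant. Hence $n\|\bar w_n-w^*\|=O(\sqrt{\omega_n}\log n)$, and we conclude with $f_n-f^*\le\|H\|\,\|\bar w_n-w^*\|^2$. $\blacksquare$

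### Proof of Theorem 2

By (1), it suffices to bound $\limsup_n|R_n|/\log n$ from below. Assume it is finite, and let $K$ be any larger number. Then $\max_{k\le n}|R_k|\le K\log n$ for large $n$.

**A family of problems.** For $t\in[0,\gamma/4]$, define a dataset by
$$1-\gamma x_i^2=(1-\gamma)e^{ts_i},\qquad x_iy_i=1 .$$
It belongs to $\mathcal D_m(\gamma)$ because $e^{\gamma/4}-1\le\gamma/2$. With $\phi(t)=1+\sigma^2(\cosh t-1)$, we have
$$H(t)=\frac{1-(1-\gamma)\phi(t)}\gamma,\qquad w^*=\frac1{H(t)},\qquad w_k(t)=\gamma\sum_{\ell=0}^{k-1}(1-\gamma)^\ell e^{t(R_k-R_{k-\ell})}.$$
The function $g_n(t)=H(t)\bar w_n(t)-1$ extends to an entire function.

Let $\lambda>0$ solve $\phi(\lambda)=1/(1-\gamma)$. The bounds $1+t^2/3\le\phi(t)\le e^t$ for $t\ge0$ give $\gamma\le\lambda\le\sqrt{6\gamma}$. For large $n$, the function $g_n$ has three properties.

1. $g_n(\lambda)=-1$, since $H(\lambda)=0$.
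2. $|g_n(t)|\le Cn^{8K\lambda}$ for complex $|t|\le4\lambda$, with $C$ independent of $n$. This follows from the formula for $w_k(t)$.
3. The closed set $E_n=\{t\in[0,\gamma/4]:|g_n(t)|\le n^{-1/3}\}$ has measure at least $\gamma/8$. Indeed, $g_n(t)^2=H(t)(f_n-f^*)=O(1/n)$ for each $t$ in this interval, and dominated convergence applies.

**Interpolation.** Let $D=\lceil9K\lambda\log n\rceil$ and $h=\gamma/(16D)$. Choosing points greedily from the left, we find $t_0<\dots<t_D$ in $E_n$ with gaps at least $h$. Let $Q$ be the polynomial of degree at most $D$ that interpolates $g_n$ at these points. They lie in $[0,\lambda]$, so Lagrange's formula gives
$$|Q(\lambda)|\le n^{-1/3}\sum_{j=0}^D\frac{\lambda^D}{h^D\,j!\,(D-j)!}=n^{-1/3}\frac{(2\lambda/h)^D}{D!}\le n^{-1/3}\Big(\frac{32e\lambda}\gamma\Big)^D .$$
The interpolation remainder, with Cauchy's estimate on discs of radius $e\lambda$ centered in $[0,\lambda]$, gives
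$$|g_n(\lambda)-Q(\lambda)|\le\lambda^{D+1}\sup_{[0,\lambda]}\frac{|g_n^{(D+1)}|}{(D+1)!}\le Cn^{8K\lambda}e^{-D}\to0 .$$
Thus $|Q(\lambda)|\to1$, which forces $9K\lambda\log(32e\lambda/\gamma)\ge1/3$. Since $\gamma\le\lambda\le\sqrt{6\gamma}$ and $\gamma\le1/2$, we get
$$K\ge\frac1{600\sqrt\gamma\,\log(1/\gamma)}. \qquad\blacksquare$$

### Proof of Theorem 3

Take $x_iy_i=1$, and write $b_i=1-\gamma x_i^2$ and $\bar b=\frac1m\sum_ib_i$. Then $w_k=b_{i_k}w_{k-1}+\gamma$ and $w^*=\gamma/(1-\bar b)$.

Let $G_\ell(b)=\mathbb E[b_{i_1}\cdots b_{i_\ell}]$. This is the generating function of the visit counts during $\ell$ steps. It is homogeneous of degree $\ell$ and bounded by $\|b\|_\infty^\ell$. By stationarity, $\mathbb Ew_k=\gamma\sum_{\ell<k}G_\ell(b)$. The hypothesis implies $\mathbb E\bar w_n\to w^*$, so
$$\sum_{\ell\ge0}G_\ell(b)=\sum_{\ell\ge0}\bar b^{\,\ell}\qquad\text{for all }b\in[1-3\gamma/2,\,1-\gamma/2]^m .$$
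Both sides are holomorphic on the open unit polydisc, so they agree there. Comparing homogeneous parts gives $G_\ell(b)=\bar b^{\,\ell}$, the multinomial generating function. Hence $\mathbb ER_n^2=n\sigma^2$, and (1) concludes. $\blacksquare$

### Proof of Theorem 4

**Lower bound.** It suffices to bound the error of every deterministic order on average over a random dataset. Let $\varphi_1,\dots,\varphi_m$ be independent uniform angles, and set
$$t_i=\tfrac12\cos\varphi_i,\qquad x_i^2=1-t_i,\qquad x_iy_i=1 .$$
With $\bar t=\frac1m\sum_it_i$, we have $w^*=1/(1-\bar t)$ and
$$w_k=(1-\gamma+\gamma t_{i_k})w_{k-1}+\gamma .$$
So $w_k$ is a polynomial in $t$ with nonnegative coefficients. For $k>\ell$, it contains the monomial $t_{i_k}\cdots t_{i_{k-\ell+1}}$ with coefficient at least $\gamma^{\ell+1}$.

Let $\Pi$ be the orthogonal projection in $L^2(d\varphi)$ onto the Fourier frequencies $\alpha\in\mathbb N^m$ with $\sum_i\alpha_i=\ell$. Let $N_\alpha$ be the number of $k\in(\ell,n]$ for which $(i_{k-\ell+1},\dots,i_k)$ has visit counts $\alpha$.

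Since $t_j=(e^{\mathrm i\varphi_j}+e^{-\mathrm i\varphi_j})/4$, every monomial in $t$ has nonnegative Fourier coefficients. The coefficient of $n\bar w_n$ at $\alpha$ is therefore at least $\gamma(\gamma/4)^\ell N_\alpha$. The $N_\alpha$ are integers with sum $n-\ell$, so $\sum_\alpha N_\alpha^2\ge n-\ell$. As $n\ge4\ell$,
$$\|\Pi(n\bar w_n)\|_2\ge\tfrac34\,\gamma(\gamma/4)^\ell\sqrt n .$$

On the other hand, $w^*=\sum_{j<\ell}\bar t^{\,j}+\bar t^{\,\ell}/(1-\bar t)$, and $\Pi$ annihilates the first sum. The $t_i$ are symmetric, and their even moments are at most those of $\mathcal N(0,1/4)$. Hence
$$\mathbb E\bar t^{\,2\ell}\le(2\ell-1)!!\,(4m)^{-\ell}\le\Big(\frac{\ell}{4m}\Big)^\ell .$$
Using $|\bar t|\le1/2$ and the assumed upper bound on $n$,
$$\|\Pi(nw^*)\|_2\le2n\Big(\frac\ell{4m}\Big)^{\ell/2}\le\tfrac14\,\gamma(\gamma/4)^\ell\sqrt n .$$
Therefore $\mathbb E(\bar w_n-w^*)^2\ge\gamma^2(\gamma/4)^{2\ell}/(4n)$. Multiplying by $H\ge1/2$ proves (a).

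**Upper bound.** We use the following theorem of Bárány and Grinberg (1981). Let $C_1,C_2,\dots$ be subsets of the unit ball of a $D$-dimensional normed space, each with $0$ in its convex hull. Then one can choose $c_j\in C_j$ so that all partial sums have norm at most $2D$.

Repeat the proof of (3) with $N=n$, with $\mathcal D_m(\gamma)$ in place of $\Theta_\kappa$, with the stated $L$, and with $\mu$ uniform on all blocks. Every block has $|B_U|\le(1-\gamma/2)^L\le1/n$. Moreover $\bar\Psi=0$, and all $\eta_k$ and $z_u$ are bounded by $4$.

Each $\Psi(V,U)$ is linear in $(\xi_i)$ and has degree at most $2L$ in the scalars $(B_i)$. These functions lie in a space of dimension $D\le m\binom{2L+m}m$. In both balancing steps, apply the theorem above to the centered functions, which have norm at most $16L$, instead of Lemma 3. This gives $n|\bar w_n-w^*|\le C'LD$ with $C'$ universal. Since $H\le3/2$, (b) follows. $\blacksquare$
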